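# Matching Wasserstein bounds for regular completely random measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Catalano, Lijoi and Prünster bounded the Wasserstein distance between the masses that two completely random measures with finite mean assign to a set. Their lower bound is the difference of the means, and their upper bound is the $L^1$ distance between the tails of the Lévy measures. When the tails cross, both can be off by an arbitrarily large factor. We smooth the difference of the tails with explicit probability distributions indexed by an integer $N$. The resulting quantity never exceeds their upper bound, and it dominates the distance up to a constant depending only on $N$. We prove the converse inequality when the laws are self-decomposable, or controlled perturbations of such laws, and the tails cross at most $N$ times on each interval of a specified length. The constant then depends only on $N$ and on the size of the perturbation. Neither hypothesis can be dropped. The result gives the exact order of the distance, uniformly in the parameters, for gamma and generalized gamma random measures, for beta random measures with concentration bounded away from zero, and for the standard hazard rate mixtures.

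**Keywords and phrases:** Bayesian nonparametrics, completely random measures, generalized gamma convolutions, self-decomposability, sign changes, Wasserstein distance.

## 1. Introduction

Many priors in Bayesian nonparametrics are transformations of completely random measures (CRMs). Hazard rate mixtures [11, 13] are a leading example. A CRM is specified by its Lévy intensity, whereas its finite-dimensional laws are seldom available in closed form. To compare two priors, or a prior with an approximation, one therefore needs estimates that can be read off the intensities.

Catalano, Lijoi and Prünster [9] gave such estimates for the Wasserstein distance of order one. Their main theorem places the distance between $|\int D|$ and $\int|D|$, where $D$ is the difference of the tails of the two Lévy measures. This determines the distance if $D$ has constant sign, but a single crossing can make both bounds inaccurate. For two beta CRMs with different concentrations and the same large mass $\alpha$, the lower bound is zero, the upper bound has order $\alpha$, and the distance has order $\sqrt\alpha$.

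The upper bound rests on a coupling of the jumps, following Mariucci and Reiß [19], who also give Gaussian approximations for small jumps and a lower bound through characteristic functions. It has since been extended to vectors of CRMs [10], interpreted as a transport cost between Lévy measures [8], and lifted to the laws of whole random measures by Catalano and Lavenant [7]. Kang and Lim [14] and Lim and Ooi [18] study the quadratic analogue for Markovian and immersion couplings of Lévy processes. Further upper bounds come from Stein's method and from comparison of characteristics [1, 6]. Closest to our approach is Autran [2]. For laws with a Gaussian component and finite variance, he expresses the distance as the $L^1$ norm of a linear response, up to a quadratic remainder. The response involves the density of the reference law. He also obtains two-sided bounds for grid approximations, and a sharp worst-case modulus as the Gaussian part vanishes.

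Our goal is an explicit functional of the Lévy measures that has the same order as the distance for each individual pair. We assume no Gaussian part, no second moment and no closeness of the two laws. The functional is an upper bound, up to a constant, for all CRMs with finite mean and without fixed atoms or deterministic part. It is also a lower bound under a regularity condition and a local bound on the number of crossings. To our knowledge, no such two-sided estimate was available for a general class of crossing tails. We do not compute numerical values for the constants.

Section 2 fixes the notation. Section 3 states the main theorem and applies it to the generalized gamma and beta families. Section 4 treats hazard rate mixtures. All proofs are in Section 5.

## 2. Background and preliminaries

Let $\tilde\mu_0,\tilde\mu_1$ be CRMs [17] on a Polish space $\mathbb X$, without fixed atoms or deterministic part, with Lévy intensities $\nu_0,\nu_1$. Fix a Borel set $A$ and put $\rho_j(ds)=\nu_j(ds\times A)$. We assume throughout that the means $\int s\,\rho_j(ds)$ are finite. Then
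$$
\mathbb E\,e^{-\lambda\tilde\mu_j(A)}=e^{-\psi_j(\lambda)},\qquad \psi_j(\lambda)=\int_0^\infty(1-e^{-\lambda s})\,\rho_j(ds).
$$
We write $W=\mathcal W(\tilde\mu_0(A),\tilde\mu_1(A))$ for the Wasserstein distance of order one, which is the $L^1$ distance between the two distribution functions. Define
$$
D(u)=\rho_1((u,\infty))-\rho_0((u,\infty))\quad(u>0),\qquad D(u)=0\quad(u\le0).
$$
This function is integrable. For infinitely active CRMs, Theorem 1 of [9] reads
$$
g_\ell:=\Big|\int D(u)\,du\Big|\;\le\; W\;\le\;\int|D(u)|\,du=:g_u. \tag{1}
$$

**Definition 1.** A *monotone part* of a Lévy measure $\rho$ is a nonincreasing function $q:(0,\infty)\to[0,\infty)$ such that $\eta(ds)=\rho(ds)-q(s)\,ds/s$ is a positive measure. Put $a(r)=2r^{-2}\int_0^r s\,q(s)\,ds$. The pair $(\rho,q)$ is *$B$-regular* if
$$
\int\Big(1\wedge\frac{s^2}{r^2}\Big)\eta(ds)\le B\,(1+a(r))\qquad\text{for all }r>0 .
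$$

Every Lévy measure has a monotone part, since $q=0$ is allowed. The case $B=0$ means that $\rho(ds)=q(s)\,ds/s$, that is, the law is self-decomposable [20, Section 15]. In that case we always use this $q$.

**Definition 2.** A function $f$ has *at most $N$ sign changes* on an interval $I$ if there are $0\le n\le N$ points $z_1<\dots<z_n$ in $I$ such that $f(u)\prod_{p=1}^n(u-z_p)$ is a.e. nonnegative on $I$ or a.e. nonpositive on $I$.

A *generalized gamma convolution* (GGC) is a nonnegative random variable with Laplace transform
$$
\exp\Big\{-d\lambda-\int_0^\infty\log(1+\lambda x)\,T(dx)\Big\}, \tag{2}
$$
where $d\ge0$ and $T$ is a positive measure with $\int\log(1+x)\,T(dx)<\infty$. We use two known facts. The reciprocal of an exponential variable is a GGC (Bondesson [4]). The product of two independent GGCs is a GGC (Bondesson [5]).

We write $x\asymp y$ if $C^{-1}y\le x\le Cy$. Subscripts on $\asymp$ and on $C$ list the only quantities on which the constant depends.

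## 3. Wasserstein bounds for CRMs

### 3.1. General result

Fix an integer $N\ge1$ and monotone parts $q_0,q_1$ of $\rho_0,\rho_1$. For $\theta\in[0,1]$ let $q_\theta=(1-\theta)q_0+\theta q_1$ and
$$
\sigma_\theta^2=\int_0^\infty s\,(q_\theta(s)-N)^+\,ds,\qquad
\bar q_\theta(s)=\begin{cases}N,& s\le\sigma_\theta,\\ q_\theta(s)\wedge N,& s>\sigma_\theta.\end{cases}
$$
Thus $\sigma_\theta^2$ is the variance carried by the part of $q_\theta$ above the level $N$. It is finite because $q_\theta$ is integrable and nonincreasing. Let $G_\theta$ be the probability measure on $[0,\infty)$ with distribution function
$$
G_\theta(x)=\exp\Big\{-\int_0^\infty\frac{\bar q_\theta(s)}{s+x}\,ds\Big\},\qquad x>0,
$$
and set
$$
J_N(\theta)=\int_0^\infty\Big|\int D(u-x)\,G_\theta(dx)\Big|\,du,\qquad g_N=\int_0^1J_N(\theta)\,d\theta .
$$
The measure $G_\theta$ is weakly continuous in $\theta$, so $J_N$ is continuous.

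**Theorem 1.** *Let $\tilde\mu_0,\tilde\mu_1$ be CRMs with finite mean as in Section 2, and let $N\ge1$.*

(i) *For every choice of monotone parts,*
$$
g_\ell\le g_N\le g_u\qquad\text{and}\qquad W\le C_N\,g_N .
$$

(ii) *Suppose that $(\rho_0,q_0)$ and $(\rho_1,q_1)$ are $B$-regular, and that $D$ has at most $N$ sign changes on every open interval of length $\sigma_0\vee\sigma_1$. Then*
$$
W\;\asymp_{N,B}\;g_N\;\asymp_{N,B}\;J_N(1/2).
$$

*Remark 1.* The condition on sign changes holds if the tails cross at most $N$ times in all. It is void if $q_0,q_1\le N$, since then $\sigma_0=\sigma_1=0$. In that case the tails may cross infinitely often.

*Remark 2.* Formally, $N=0$ gives $G_\theta=\delta_0$ and $g_0=g_u$. The upper bound in (1) and its exactness for ordered tails are thus the level $N=0$ of Theorem 1. The constants do not depend on $A$. Hence, if the hypotheses of (ii) hold for all $A$ with the same $N$ and $B$, the uniform distance $\sup_A W$ of [9] is comparable to $\sup_A g_N$.

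When the crossings and most of the jumps lie below the scale $\sigma_{1/2}$, finitely many values of the Laplace exponents suffice.

**Corollary 2.** *Let both pairs be $B$-regular and let $\sigma=\sigma_{1/2}>0$. Suppose that $D$ has at most $N$ sign changes on $(0,\infty)$, all located in $(0,\sigma]$, and that $\int_\sigma^\infty q_{1/2}(s)\,ds/s\le2$. Then*
$$
W\asymp_{N,B}\; g_\ell+\sigma\sum_{n=1}^N\big|\psi_1(n/\sigma)-\psi_0(n/\sigma)\big| .
$$

For instance, take two nonzero self-decomposable laws with finite variance whose Lévy tails cross at most $N$ times. The corollary applies to $(t\rho_0,t\rho_1)$ for all large $t$. Indeed $\sigma^2/t\to\int s\,q_{1/2}(s)\,ds$, so $\sigma\to\infty$ and the last hypothesis follows from Chebyshev's inequality.

The next result shows that the number of sign changes in Theorem 1(ii) is optimal, and that regularity cannot be omitted.

**Proposition 3.** *For every $N\ge1$, the ratio $g_N/W$ is unbounded on each of the following classes:*

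1) *self-decomposable pairs with $q_0,q_1\le N+1$ for which $D$ has at most $N+1$ sign changes on $(0,\infty)$;*
2) *arbitrary pairs for which $D$ has one sign change on $(0,\infty)$.*

### 3.2. Examples

Write $\alpha>0$ for the mass that the base measure gives to $A$. The generalized gamma and beta CRMs have, respectively,
$$
\rho(ds)=\frac{\alpha\,e^{-bs}}{\Gamma(1-\gamma)\,s^{1+\gamma}}\,ds,\qquad
\rho(ds)=\frac{\alpha c\,(1-s)^{c-1}}{s}\,\mathbb 1_{(0,1)}(s)\,ds,
$$
with $b,c>0$ and $\gamma\in[0,1)$. The gamma CRM is the case $\gamma=0$. These laws are self-decomposable, except for the beta law with $c<1$, for which we take $q=\alpha c\,\mathbb 1_{(0,1)}$.

**Proposition 4.** *Fix $c_*\in(0,1]$. If each of $\tilde\mu_0,\tilde\mu_1$ is a generalized gamma CRM or a beta CRM with $c\ge c_*$, then $W\asymp_{c_*}J_4(1/2)$. One may use $J_2$ in place of $J_4$ for two generalized gamma CRMs, and $J_1$ for two beta CRMs.*

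For the beta family the order can be written in closed form.

**Proposition 5.** *For beta CRMs with masses $\alpha_0,\alpha_1$ and concentrations $1\le c_0\le c_1$,*
$$
W\asymp|\alpha_1-\alpha_0|+\Big(1-\frac{c_0}{c_1}\Big)\Big(\alpha_0\wedge\sqrt{\alpha_0/c_0}\Big),
$$
*with absolute constants.*

For $\alpha_0=\alpha_1=\alpha$, the corresponding bounds in [9] are $0\le W\le2\alpha\log(c_1/c_0)$.

## 4. Hazard rate mixtures

A kernel mixture models the hazard rate as $\tilde h(t)=\int k(t\,|\,y)\,\tilde\mu(dy)$. At a fixed time, both the hazard rate and the cumulative hazard have the form $\int f\,d\tilde\mu$ with $f\ge0$. This is the total mass of the CRM $f\tilde\mu$, so Theorem 1 applies. We normalize the rate $b$ to one. A general rate, even one depending on $y$, is absorbed by replacing $f$ with $f/b$ and the base measure $\alpha$ with $b^\gamma\alpha$.

**Theorem 6.** *Let $\tilde\mu_0,\tilde\mu_1$ be generalized gamma CRMs with rate one, the same index $\gamma$, and base measures $\alpha_0,\alpha_1$. Let $X_j=\int f_j\,d\tilde\mu_j$, where $f_j\ge0$ and $\int f_j\,d\alpha_j<\infty$. Then $X_j$ is self-decomposable, with*
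$$
q_j(s)=\frac1{\Gamma(1-\gamma)}\int_{\{f_j>0\}}\Big(\frac{f_j(y)}s\Big)^{\gamma}e^{-s/f_j(y)}\,\alpha_j(dy).
$$
*Moreover, $\mathcal W(X_0,X_1)\asymp_N J_N(1/2)$ under either of the following conditions:*

1) *$\gamma=0$ and $\alpha_j(\{f_j>0\})\le N$ for $j=0,1$;*
2) *the function $v\mapsto\alpha_1(\{f_1>v\})-\alpha_0(\{f_0>v\})$ has at most $N$ sign changes on $(0,\infty)$.*

**Example 1.** Let the base measures be multiples of Lebesgue measure on $[0,\infty)$, and let $t>0$. The kernels in [9, Section 4.3] are multiples of indicators of bounded intervals, the Ornstein–Uhlenbeck kernel $\sqrt{2g}\,e^{-g(t-y)}\mathbb 1_{[0,t]}(y)$, and the exponential kernel $e^{-ty}$. For each of them, $z\mapsto\alpha(\{f>e^z\})$ is piecewise affine, has at most two breakpoints, and vanishes for large $z$. A difference of two such functions has at most four nonzero affine pieces, hence at most seven sign changes. So $J_7(1/2)$ gives the distance between any two of these hazard rates with a common index $\gamma$, up to absolute constants.

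**Example 2.** In the gamma model of Dykstra and Laud [11], the part of the posterior hazard without fixed jumps is $\int_0^t\beta^*(y)\,\tilde\mu(dy)$, where $\tilde\mu$ is a gamma CRM and $\beta^*$ depends on the data. The sampler in [9, Section 5] replaces $\beta^*$ with a step function lying below it, which makes the tails ordered. Condition 1) gives the order of the error on $[0,T]$ for every nonnegative step function, as soon as $N\ge\alpha([0,T])$. The constants depend neither on the data nor on the grid.

## 5. Proofs

### 5.1. Proof of Theorem 1

The distance is the $L^1$ norm of $D$ convolved with a mixture of infinitely divisible laws. We first compare these laws with $G_\theta$, which gives the upper bound. For the lower bound we invert the comparison at low frequencies, and then show that low frequencies control high ones.

**Notation.** For a finite complex measure or an integrable function $\beta$ on $\mathbb R$, let $\hat\beta(\lambda)=\int e^{-\lambda x}\beta(dx)$ for $\lambda=i\xi$, $\xi\in\mathbb R$. If $\beta$ lives on $[0,\infty)$, the same formula is used for $\operatorname{Re}\lambda\ge0$. Let $\|\hat\beta\|$ be the total variation of $\beta$. For $r>0$ put
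$$
[f]_r=\inf\{\|\hat\beta\|:\ \hat\beta(i\xi)=f(i\xi)\text{ for }|\xi|\le1/r\}.
$$
Both are Banach algebra norms, the second being a quotient of the first. The quantity $[f]_r$ is nonincreasing in $r$ and dominates $|f(i\xi)|$ for $|\xi|\le1/r$.

By Cauchy–Schwarz and Plancherel, $\|f\|$ is at most a constant times the Sobolev $H^1$ norm of $\xi\mapsto f(i\xi)$. Fix a smooth even real function $\chi(\xi)$, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Then
$$
\|\chi(r\,\cdot)f\|\le C[f]_r,\qquad[\lambda]_1\le C,\qquad\|(1-\chi)\lambda^{-n}\|\le C\quad(n=0,1,2). \tag{3}
$$
We write $f\sim g$ if $\|f/g\|\le C_N$ and $\|g/f\|\le C_N$.

For an integrable $L:(0,N)\to[0,\infty)$, define
$$
\kappa_L(\lambda)=\exp\Big\{-\int_0^N\log(1+\lambda L(v))\,dv\Big\}.
$$
Recall that $\log(1+z)=\int_0^\infty(1-e^{-zs})e^{-s}\,ds/s$, and put $\operatorname{Ein}(z)=\int_0^1(1-e^{-zs})\,ds/s$. We shall use three facts.

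- **(K1)** If $L'\le L$, then $\kappa_L/\kappa_{L'}$ is the transform of a probability measure.
- **(K2)** If $L,L'>0$, then $\|\kappa_L/\kappa_{L'}\|\le\exp\{2\int_0^N|\log(L/L')|\,dv\}$.
- **(K3)** $\exp\{-\int_0^N\operatorname{Ein}(\lambda L(v))\,dv\}\sim\kappa_L$.

The first holds because $(e^{-s/L}-e^{-s/L'})/s\ge0$. For the other two, use $\|e^f\|\le e^{\|f\|}$ and $\|1-e^{-\lambda s}\|\le2$. Then (K2) follows from Frullani's integral, and (K3) from $\int_0^\infty|\mathbb 1_{(0,1)}(s)-e^{-s}|\,ds/s<\infty$.

Given a monotone part $q$, define $\sigma,\bar q,G$ as in Section 3.1. Let $l(v)$ be the length of the interval $\{s:q(s)>v\}$, and put $L=l\vee\sigma$ on $(0,N)$. For a.e. $s$ we have $q(s)=\int_0^\infty\mathbb 1\{s<l(v)\}\,dv$ and $\bar q(s)=\int_0^N\mathbb 1\{s<L(v)\}\,dv$. Hence
$$
\sigma^2=\frac12\int_N^\infty l^2\,dv,\qquad G(x)=\kappa_L(1/x),\qquad a(r)=\int_0^\infty\Big(1\wedge\frac{l^2}{r^2}\Big)dv\le N+\frac{2\sigma^2}{r^2}. \tag{4}
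$$
Multiplying all jumps by $c>0$ multiplies $W$, $J_N$, $\sigma$, $l$ and $L$ by $c$, and preserves the hypotheses of the theorem. Also $[f(c\,\cdot)]_{cr}=[f]_r$. We use these rescalings freely.

Finally, let $\Sigma=\{z\ne0:|\arg z|\le3\pi/4\}$. On this sector,
$$
(1+|z|)/3\le|1+z|\le1+|z|. \tag{5}
$$
The first lemma is of a kind familiar from the functional calculus of sectorial operators; see [3].

**Lemma 7.** *Let $m$ be holomorphic on $\mathbb C\setminus(-\infty,0]$. Suppose that $|m|\le H$ on $\Sigma$ and $\int_{\partial\Sigma}|m'(z)|\,|dz|\le H$. Suppose also that $zm'(z)$ is bounded on $\Sigma$ and tends to $0$ as $z\to0$ in $\Sigma$. Then $\|m\|\le CH$, where $m(0)$ is defined by continuity.*

*Proof.* Orient $\partial\Sigma$ upwards, and for $x>0$ set
$$
p(x)=\frac1{2\pi i\,x}\int_{\partial\Sigma}\Big(e^{zx}-\frac1{1+zx}\Big)m'(z)\,dz .
$$
The integral $\int_0^\infty|e^{zx}-(1+zx)^{-1}|\,dx/x$ is finite and has the same value for all $z\in\partial\Sigma\setminus\{0\}$. So $\int_0^\infty|p|\le CH$.

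The assumptions on $zm'(z)$ allow us to close contours inside $\Sigma$. This gives $\int_{\partial\Sigma}(1+zx)^{-1}m'(z)\,dz=0$ and, for $\lambda>0$,
$$
-\hat p\,'(\lambda)=\int_0^\infty e^{-\lambda x}x\,p(x)\,dx=\frac1{2\pi i}\int_{\partial\Sigma}\frac{m'(z)}{\lambda-z}\,dz=m'(\lambda).
$$
Thus $m+\hat p$ is a constant, of modulus at most $CH$. The identity extends to the imaginary axis by analyticity and continuity. ∎

**Lemma 8.** *One has $\hat G\sim\kappa_L$. In particular, $J_N(\theta)\asymp_N\|\hat D\,\kappa_{L_\theta}\|$.*

*Proof.* Write $\kappa=\kappa_L$. Let $Y$ be the GGC with transform $\kappa$, and let $Z$ be an independent standard exponential variable. Then $\mathbb P(Y/Z\le x)=\kappa(1/x)=G(x)$. So $\hat G(z)=\mathbb E\,\kappa(z/Z)$, and this formula extends $\hat G$ holomorphically to the cut plane. Put $m=\hat G/\kappa$.

By (5), $\kappa(|z|)\le|\kappa(z)|\le3^N\kappa(|z|)$ on $\Sigma$. For $x>0$, the ratio $\kappa(x/Z)/\kappa(x)$ lies between $1$ and $Z^N$. Consequently
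$$
|\kappa(z/Z)/\kappa(z)|\le3^N(1\vee Z)^N\quad(z\in\Sigma),\qquad m(x)\ge\mathbb P(Z\ge1)=e^{-1}\quad(x>0).
$$
In particular $|m|\le C_N$ on $\Sigma$.

By Bondesson's results, $Y/Z$ is a GGC, so $\hat G$ has the form (2) on the cut plane. For $x\ge1$ we have $\hat G(x)\ge e^{-1}\kappa(1)x^{-N}$, which forces $d=0$. Hence $|\hat G(z)|\ge\hat G(|z|)$, and so $|m|\ge3^{-N}e^{-1}$ on $\Sigma$.

Let $\Theta(z)=-z\kappa'(z)/\kappa(z)=\int_0^N zL/(1+zL)\,dv$. Then
$$
z\,m'(z)=\mathbb E\Big[\frac{\kappa(z/Z)}{\kappa(z)}\big(\Theta(z)-\Theta(z/Z)\big)\Big].
$$
By (5), $|\Theta(z)|\le3\Theta(|z|)\le3N$. So $zm'(z)$ is bounded on $\Sigma$, and it vanishes at $0$ by dominated convergence.

Again by (5), the variation of $\Theta$ along a ray in $\Sigma$ is at most $9N$. By Fubini's theorem, the integral of $|\Theta(z)-\Theta(z/Z)|\,|dz|/|z|$ along the ray is therefore at most $9N|\log Z|$. Hence
$$
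\int_{\partial\Sigma}|m'|\,|dz|\le C_N\,\mathbb E\big[(1\vee Z)^N|\log Z|\big]\le C_N .
$$
Since $|m|$ is bounded below, the same estimates hold for $1/m$. Apply Lemma 7 to $m$ and to $1/m$. ∎

**Lemma 9.** *Let $q$ be a monotone part of $\rho$, and let $\phi(\lambda)=\exp\{-\int(1-e^{-\lambda s})\rho(ds)\}$. Then $\|\phi/\kappa_L\|\le C_N$. If $(\rho,q)$ is $B$-regular, then for all $r>0$,*
$$
[\kappa_L/\phi]_r\le C_N\exp\{C(1+B)(N+\sigma^2/r^2)\}.
$$

*Proof.* Factor $\phi=\phi_a\phi_b\phi_c$ according to the Lévy measures $(q\wedge N)\,ds/s$, $(q-N)^+ds/s$ and $\eta$. By (K3), $\phi_a\sim\kappa_l$. If $\sigma=0$, then $L=l$ and the first claim follows. Otherwise rescale so that $\sigma=1$.

There is an absolute $c>0$ such that $\operatorname{Re}\operatorname{Ein}(i\xi)\ge c\log(1+\xi^2)$. Indeed, the ratio of the two functions is positive and continuous, with positive limits at $0$ and $\infty$. Choose $h\in(0,1]$, depending only on $N$, with $2c/h^2\ge N+2$.

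If $l(N)\ge h$, then $l\le L\le l/h$ on $(0,N)$. So $\kappa_l\sim\kappa_L$ by (K2), and the first claim follows.

If $l(N)<h$, concavity gives $\log(1+\xi^2l^2)\ge(l/h)^2\log(1+\xi^2h^2)$ on $(N,\infty)$. By (4),
$$
|\phi_b(i\xi)|\le(1+h^2\xi^2)^{-N-2}.
$$
Let $f$ be the transform of the centred version of the law with transform $\phi_b$. Its variance is one, so the Lévy–Khintchine formula gives $|\frac d{d\xi}f(i\xi)|\le|\xi|\,|f(i\xi)|$. Thus $(1+\lambda)^Nf$ has $H^1$ norm at most $C_N$. Translations preserve total variation, so $\|(1+\lambda)^N\phi_b\|\le C_N$. The first claim now follows from $\kappa_l/\kappa_L=(1+\lambda)^N\kappa_{l\wedge1}$.

For the second claim, rescale instead so that $r=1$. Let $\pi=(q-N)^+ds/s+\eta$. By regularity and (4),
$$
\int(1\wedge s^2)\,\pi(ds)\le2(1+B)(N+\sigma^2).
$$
Since $e^{-\lambda s}-1+\lambda s=\lambda^2\int_0^s(s-u)e^{-\lambda u}du$, we have $[e^{-\lambda s}-1+\lambda s]_1\le Cs^2$. Use this for $s\le1$, and $\|1-e^{-\lambda s}\|\le2$ for $s>1$. The remaining factor $e^{y\lambda}$, with $y$ real, has norm one. We obtain
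$$
[1/(\phi_b\phi_c)]_1\le\exp\Big\{C\int(1\wedge s^2)\,\pi(ds)\Big\}.
$$
Finally, $\|\kappa_L/\phi_a\|\le C_N\|\kappa_L/\kappa_l\|=C_N$ by (K1). ∎

The next lemma removes the large jumps from the comparison between high and low frequencies.

**Lemma 10.** *If $\|(1-\chi)\hat D\,\kappa_{L\wedge1}\|\le H[\hat D]_1$, then $\|\hat D\kappa_L\|\le C_N(1+H)[\hat D\kappa_L]_1$.*

*Proof.* Put
$$
\omega=\exp\Big\{-\int_{\{L>1\}}\log L\,dv\Big\},\qquad F(z)=\int_{\{L>1\}}\log\frac{z+1/L}{z+1}\,dv,\qquad m=e^F .
$$
Then $m\,\kappa_L=\omega\,\kappa_{L\wedge1}$.

For $|\xi|\ge1/4$ we have $|F(i\xi)|\le C_N/|\xi|$ and $|F'(i\xi)|\le C_N/\xi^2$. So $(1-\chi(2\,\cdot))F$ has norm at most $C_N$. It equals $F$ on the support of $1-\chi$. Therefore
$$
\|(1-\chi)\hat D\kappa_L\|\le C_N\,\omega\,\|(1-\chi)\hat D\kappa_{L\wedge1}\|\le C_NH\omega[\hat D]_1. \tag{6}
$$

On $(0,\infty)$ the function $m$ is nondecreasing with values in $(0,1]$. We have
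$$
F'(z)=\int_{\{L>1\}}\frac{1-1/L}{(z+1/L)(z+1)}\,dv,
$$
so (5) gives $|m(z)|\le3^Nm(|z|)$ and $|m'(z)|\le3^{N+2}m'(|z|)$ on $\Sigma$. Moreover $xm'(x)\le N$ for $x>0$, and $xm'(x)\to0$ as $x\downarrow0$. Lemma 7 yields $\|m\|\le C_N$.

By (K1), $1/\kappa_{L\wedge1}$ is $(1+\lambda)^N$ times the transform of a probability measure. So $[1/\kappa_{L\wedge1}]_1\le C_N$, and
$$
\omega[\hat D]_1=[\hat D\kappa_L\,m/\kappa_{L\wedge1}]_1\le C_N[\hat D\kappa_L]_1 .
$$
Insert this in (6), and add the bound $\|\chi\hat D\kappa_L\|\le C[\hat D\kappa_L]_1$ from (3). ∎

We now verify the hypothesis of Lemma 10 in two situations. The first uses polynomial interpolation at the sign changes, a classical device from the theory of Tchebycheff systems [16]. Write $\|f\|_{C^n}=\max_{p\le n}\sup|f^{(p)}|$ and
$$
S_n=\sup\Big\{\int fD\,du:\ \|f\|_{C^n}\le1\Big\}<\infty .
$$
Since $\|\lambda^p(1+\lambda)^{-N}\|\le2^p$ for $p\le N$, duality gives
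$$
\|\hat D\,(1+\lambda)^{-N}\|\le2^NS_N. \tag{7}
$$

**Lemma 11.** *There is $\varepsilon\in(0,1)$, depending only on $N$, with the following property. If $D$ has at most $N$ sign changes on every open interval of length $1/\varepsilon$, then $\|\hat D(1+\lambda)^{-N}\|\le C_N[\hat D]_1$.*

*Proof.* By rescaling, (K2) and (7), it suffices to prove $S_N\le C_N[\hat D]_\varepsilon$ when the hypothesis holds on intervals of length one.

Let $I_k=(k/2,k/2+1)$ for $k\in\mathbb Z$. Choose a partition of unity $(\zeta_k)$ formed by translates of one smooth nonnegative function, with $\zeta_k$ supported in $I_k$. Let $P_k(u)=\pm\prod_p(u-z_p)$ be given by Definition 2 on $I_k$, with the sign chosen so that $P_kD\ge0$ a.e. there.

Let $\|f\|_{C^N}\le1$. Let $Q_k$ be the Lagrange interpolant of $f$ at the roots of $P_k$, or zero if there are none. The divided differences of $f$ of order at most $N$ are bounded by one. Newton's formula therefore shows that $|f-Q_k|\le|P_k|$ on $I_k$, and that all derivatives of $P_k$ and $Q_k$ are bounded there by $C_N$. Hence $fD\le(Q_k+P_k)D$ a.e. on $I_k$, and
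$$
\int fD\,du\le\int\sum_k\zeta_k\,(Q_k+P_k)\,D\,du\le C_NS_{N+1}.
$$
Thus $S_N\le C_NS_{N+1}$.

Let $\varphi_\varepsilon$ be the Schwartz function with transform $\chi(\varepsilon\,\cdot)$. If $\|f\|_{C^{N+1}}\le1$, then $\|f-f*\varphi_\varepsilon\|_{C^N}\le C\varepsilon$. By (3), also $|\int(f*\varphi_\varepsilon)D\,du|\le C[\hat D]_\varepsilon$. Combining the estimates,
$$
S_N\le C_NS_{N+1}\le C'_N\big(\varepsilon S_N+[\hat D]_\varepsilon\big).
$$
Choose $\varepsilon$ with $C'_N\varepsilon\le1/2$. ∎

From now on $\varepsilon$ is this constant. Put $\Delta=\psi_1-\psi_0=\lambda\hat D$ and $\rho_\theta=(1-\theta)\rho_0+\theta\rho_1$. If both endpoints are $B$-regular, then so is $(\rho_\theta,q_\theta)$.

The second situation occurs at the frequency where the two exponents separate. It needs no assumption on sign changes.

**Lemma 12.** *Let both pairs be $B$-regular. Let $0<\theta<1$ and $w=\theta\wedge(1-\theta)$. If $[\Delta]_1=1$ and $\sigma_\theta\le1/\varepsilon$, then*
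$$
\|(1-\chi)\hat D\,\kappa_{L_\theta\wedge1}\|\le C_{N,B}\,w^{-1/2}[\hat D]_1 .
$$

*Proof.* In this proof $C$ may depend on $N$ and $B$. Since $1=[\lambda\hat D]_1\le C[\hat D]_1$, it suffices to bound the left side by $Cw^{-1/2}$.

*Step 1: $a_j(1)\le C$ for $j=0,1$.* The function $\Psi(s)=s^{-2}\sin^4(s/4)$ is even and integrable, vanishes at $0$, and has Fourier transform supported in $[-1,1]$. So $\Psi(s)=\int_{-1}^1(1-\cos\xi s)\,b(\xi)\,d\xi$ for a bounded function $b$. Hence
$$
\Big|\int\Psi\,d\rho_1-\int\Psi\,d\rho_0\Big|\le C\sup_{|\xi|\le1}|\Delta(i\xi)|\le C .
$$
Next, $\int_0^x\Psi(s)\,ds/s\asymp1\wedge x^2$. By (4), $\int\Psi q\,ds/s\asymp a(1)$ for every monotone part $q$. Using $0\le\Psi\le1\wedge s^2$, the regularity of $\rho_\theta$, and (4) again, we get
$$
a_j(1)\le C\int\Psi\,d\rho_j\le C+C\int\Psi\,d\rho_\theta\le C(1+a_\theta(1))\le C .
$$
It follows that $q_j(1)$, $\eta_j((1,\infty))$ and $\int_{(0,1]}s^2\rho_j(ds)$ are at most $C$.

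*Step 2: decomposition of $\Delta$.* Let $R_j(\lambda)=\int_{(0,1]}\int_0^s(1-e^{-\lambda u})\,du\,\rho_j(ds)$. Then
$$
\psi_j(\lambda)=\rho_j((1,\infty))+\lambda\int_{(0,1]}s\,\rho_j(ds)-\int_{(1,\infty)}e^{-\lambda s}\rho_j(ds)-\lambda R_j(\lambda).
$$
The distributional derivative of $s^{-1}q_j(s)\mathbb 1_{(1,\infty)}(s)$ has total variation at most $2q_j(1)$. By Step 1,
$$
\Delta=x+y\lambda+\lambda^{-1}\beta+\beta'-\lambda(R_1-R_0),
$$
where $x,y$ are real numbers and $\|\beta\|,\|\beta'\|\le C$. At $\lambda=i$ we have $|\Delta|\le1$ and $|R_j|\le C$, so $|x+iy|\le C$. Thus both $x$ and $y$ are bounded. Dividing by $\lambda$ and using (3),
$$
\|(1-\chi)\hat D\kappa_{L_\theta\wedge1}\|\le C+C\sum_{j=0,1}\|R_j\,\kappa_{L_\theta\wedge1}\| .
$$

*Step 3: the small jumps.* Let $\tau=\sigma_\theta\wedge1$. By (K1), $\kappa_{L_\theta\wedge1}$ is $(1+\tau\lambda)^{-1}$ times the transform of a probability measure. Comparing an exponential law with its translate gives
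$$
\|(1-e^{-\lambda u})(1+\tau\lambda)^{-1}\|\le\frac{2u}{u\vee\tau},\qquad u>0,
$$
and this also holds for $\tau=0$. With $V_j(u)=\int_{(0,u]}s^2\rho_j(ds)$, it follows that
$$
\|R_j\kappa_{L_\theta\wedge1}\|\le2\int_{(0,1]}\frac{s^2}{s\vee\tau}\,\rho_j(ds)=2V_j(1)+2\int_\tau^1\frac{V_j(u)}{u^2}\,du .
$$
Regularity gives $V_j(u)/u^2\le C(1+a_j(u))$. For $\tau<u<1$ we have $a_j(u)\le a_\theta(u)/w\le(N+2)/w$ by (4). We also have $a_j(u)\le a_j(1)/u^2$. So the last integral is at most
$$
C\int_0^1(w^{-1}\wedge u^{-2})\,du\le Cw^{-1/2}.\qquad∎
$$

**Proof of (i).** Convolution with a probability measure preserves the integral and does not increase the $L^1$ norm. Hence $g_\ell\le J_N(\theta)\le g_u$.

We use the standard interpolation between infinitely divisible laws; see Houdré, Pérez-Abreu and Surgailis [12], and also [2]. Let $\phi_\theta=e^{-\psi_0-\theta\Delta}$, which corresponds to the Lévy measure $\rho_\theta$. The difference of the two survival functions has transform $(\phi_0-\phi_1)/\lambda$. Since $\partial_\theta\phi_\theta=-\lambda\hat D\phi_\theta$,
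$$
W=\Big\|\hat D\int_0^1\phi_\theta\,d\theta\Big\| . \tag{8}
$$
By Lemmas 9 and 8,
$$
\|\hat D\phi_\theta\|\le C_N\|\hat D\kappa_{L_\theta}\|\le C_NJ_N(\theta). \tag{9}
$$
Integrating in $\theta$ gives $W\le C_Ng_N$.

**Proof of (ii).** We have $[\Delta]_r=r^{-1}[\lambda\hat D(\lambda/r)]_1$. Dilations act continuously on $L^1$, so this is a continuous function of $r$. It is nonincreasing and at most $Cg_u/r$. Thus
$$
r_0=\inf\{r>0:[\Delta]_r\le1\}
$$
is finite, and $[\Delta]_{r_0}=1$ if $r_0>0$.

Fix $\theta\in(0,1)$, and put $w=\theta\wedge(1-\theta)$ and $M=W\wedge J_N(1/2)$. Write $\int_0^1\phi_t\,dt=\phi_\theta h$, where $h=\int_0^1e^{(\theta-t)\Delta}dt$. For every positive $r\ge r_0$,
$$
[h-1]_r\le\int_0^1(e^{|\theta-t|}-1)\,dt\le e-2<1 .
$$
So $[1/h]_r\le(3-e)^{-1}$, and (8) gives $[\hat D\phi_\theta]_r\le CW$. Since $\phi_\theta=\phi_{1/2}\,e^{(1/2-\theta)\Delta}$, (9) also gives $[\hat D\phi_\theta]_r\le C_NJ_N(1/2)$. By the second part of Lemma 9,
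$$
[\hat D\kappa_{L_\theta}]_r\le C_{N,B}\,M\qquad\text{for every positive } r\ge r_0\vee\varepsilon\sigma_\theta. \tag{10}
$$

We claim that $\|\hat D\kappa_{L_\theta}\|\le C_{N,B}\,w^{-1/2}M$. There are three cases.

- *$r_0=\sigma_\theta=0$.* The function $\hat D\kappa_{L_\theta}$ is the transform of an integrable function. Its norm is therefore the limit of $\|\chi(r\,\cdot)\hat D\kappa_{L_\theta}\|$ as $r\downarrow0$. The claim follows from (3) and (10).
- *$\sigma_\theta>0$ and $\varepsilon\sigma_\theta\ge r_0$.* Rescale so that $\sigma_\theta=1/\varepsilon$. Then $\kappa_{L_\theta\wedge1}=(1+\lambda)^{-N}$. The function $\theta\mapsto\sigma_\theta^2$ is convex, so $\sigma_\theta\le\sigma_0\vee\sigma_1$ and Lemma 11 applies. The claim follows from (3), Lemma 10, and (10) with $r=1$.
- *$r_0>\varepsilon\sigma_\theta$.* Rescale so that $r_0=1$. The claim follows from Lemma 12, Lemma 10, and (10) with $r=1$.

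By Lemma 8, $J_N(\theta)\le C_{N,B}\,w^{-1/2}M$. The right side is integrable in $\theta$, so $g_N\le C_{N,B}M$. Taking $\theta=1/2$ gives $J_N(1/2)\le C_{N,B}W$. Together with (i), this proves (ii). ∎

### 5.2. Proof of Corollary 2

Rescale so that $\sigma=1$. Then $L_{1/2}\ge1$ and
$$
\int_0^N\log L_{1/2}\,dv=\int_1^\infty(q_{1/2}\wedge N)\,\frac{ds}s\le2 .
$$
Theorem 1, Lemma 8 and (K2) give $W\asymp_{N,B}\|\hat D(1+\lambda)^{-N}\|$. The underlying function lives on $[0,\infty)$, so this norm is at least $(1+n)^{-N}|\hat D(n)|$ for $n=0,\dots,N$.

Conversely, let $\|f\|_{C^N}\le1$ and put $f^*(y)=f(-\log y)$. Let $z_p\in(0,1]$ be the sign changes of $D$. Put $P(y)=\pm\prod_p(y-e^{-z_p})$, with the sign chosen so that $P(e^{-u})D(u)\ge0$. Let $Q$ interpolate $f^*$ at the roots of $P$.

The first $N$ derivatives of $f^*$ are bounded by $C_N$ on $[e^{-2},1]$. So $Q$ has coefficients bounded by $C_N$, and $|f^*-Q|\le C_N|P|$ on this interval. The same bound holds on $(0,e^{-2}]$, where $|P|$ is bounded below. Therefore
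$$
\int fD\,du\le\int(Q+C_NP)(e^{-u})\,D(u)\,du\le C_N\sum_{n=0}^N|\hat D(n)| .
$$
Conclude by (7), since $|\hat D(0)|=g_\ell$ and $\hat D(n)=\Delta(n)/n$. ∎

### 5.3. Proof of Proposition 3

1\) Let $b(x)=((1-x^2)^+)^{N+5}$, $0<t<1$ and $d>0$. Put
$$
D(u)=d\,b^{(N+1)}\Big(\frac{u-2}t\Big),\qquad q_0(s)=(N+1)e^{-s},\qquad q_1(s)=q_0(s)-sD'(s).
$$
On $(-1,1)$, $b^{(N+1)}$ is $(1-x^2)^4$ times a polynomial of degree $N+1$. So $D$ has at most $N+1$ sign changes. Given $t$, choose $d$ so small that $q_1$ is nonincreasing and $\int|D'|\le1$. Since $q_1=q_0$ outside $[1,3]$, we have $0\le q_\theta\le(N+1)(1\wedge e^{3-s})$. The measures $q_j\,ds/s$ have tail difference $D$, and
$$
\hat D(\lambda)=d\,t\,e^{-2\lambda}(t\lambda)^{N+1}\hat b(t\lambda),\qquad\phi_0=(1+\lambda)^{-N-1},\qquad\|\Delta\|\le2 .
$$
By (8), $W\le e^2\|\hat D\phi_0\|\le C_N\,d\,t^{N+2}$.

On the other hand, $\int_0^NL_\theta\,dv\le C_N$. Hence $|\kappa_{L_\theta}(i/t)|\ge t^N\kappa_{L_\theta}(1)\ge t^N/C_N$. Also $\hat b(i)=\int b(x)\cos x\,dx>0$. Evaluating $\hat D\kappa_{L_\theta}$ at $i/t$ and using Lemma 8 gives $g_N\ge d\,t^{N+1}/C_N$. Let $t\downarrow0$.

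2\) Take $\rho_0=2n\delta_1$ and $\rho_1=n\delta_2$. The monotone parts vanish, so $g_N=g_u=2n$. The means agree, and the independent coupling gives $W\le\sqrt{6n}$. ∎

### 5.4. Proof of Proposition 4

Regularity needs checking only for a beta CRM with $c<1$. Since $(1-s)^{c-1}-1\le s(1-s)^{c-1}$, the measure $\eta$ has mass at most $\alpha$. It is supported in $(0,1)$, and $a(r)=\alpha c\,(1\wedge r^{-2})$. So the pair is $(1/c)$-regular.

The function $D$ is locally absolutely continuous on $(0,\infty)$ and vanishes at infinity. It therefore has no more sign changes than the difference of the two Lévy densities. We count these through the logarithm of the ratio of the densities.

- For two beta CRMs, it is affine in $\log(1-s)$, so there is at most one sign change.
- For two generalized gamma CRMs, it is a linear combination of $1$, $s$ and $\log s$, so there are at most two.
- In the mixed case, on $(0,1)$, it is a linear combination of $1$, $s$, $\log s$ and $\log(1-s)$. Its derivative times $s(1-s)$ is a polynomial of degree at most two. So there are at most three sign changes in $(0,1)$, and possibly one more at $s=1$.

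Apply Theorem 1(ii). ∎

### 5.5. Proof of Proposition 5

By (1), changing only the mass from $\alpha_0$ to $\alpha_1$ costs exactly $|\alpha_1-\alpha_0|$, and this is at most $W$. By the triangle inequality we may assume $\alpha_0=\alpha_1=\alpha$ and $d=1-c_0/c_1>0$. Take $N=1$, $L=L_{1/2}$ and $\sigma=\sigma_{1/2}$. Proposition 4 and Lemma 8 give $W\asymp\|\hat D\kappa_L\|$.

Let
$$
I(u)=\int_0^uD(x)\,dx=\int(s-u)^+(\rho_0-\rho_1)(ds),\qquad u\ge0,
$$
so that $\hat D=\lambda\hat I$. Since $D$ has one sign change and integral zero, $I$ has constant sign. With $x_j=1/(1+c_j)$,
$$
\int I\,du=\frac\alpha2(x_0-x_1)\asymp\frac{\alpha d}{c_0},\qquad
\int uI\,du=\frac\alpha3\Big(\frac{x_0^2}{1+x_0}-\frac{x_1^2}{1+x_1}\Big)\le\frac2{c_0}\int I\,du .
$$
In particular $I\ge0$.

*Lower bound.* Put $\tau=c_0^{-1}\vee\sqrt{\alpha/c_0}$. We have $\sigma^2\le\frac12\int_0^\infty l^2dv\le\alpha/c_0$, so $\int_0^1L\,dv\le3\tau$ and $\kappa_L(1/\tau)\ge e^{-3}$. Jensen's inequality gives $\hat I(1/\tau)\ge e^{-2}\int I$. Evaluating at $\lambda=1/\tau$,
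$$
\|\hat D\kappa_L\|\ge\frac{\alpha d}{Cc_0\tau}=\frac dC\Big(\alpha\wedge\sqrt{\alpha/c_0}\Big).
$$

*Upper bound.* The probability densities $p_j(s)=c_j(1-s)^{c_j-1}$ satisfy $p_0\ge(1-d)p_1$. So
$$
W\le g_u\le\alpha\int_0^1|p_1-p_0|\,ds\le2\alpha d,
$$
which suffices if $\alpha c_0\le8$.

If $\alpha c_0>8$, Bernoulli's inequality gives $q_{1/2}(s)-1\ge\alpha c_0/8$ for $s<1/(2c_0)$. Hence $\sigma^2\ge\alpha/(64c_0)$. By (K1),
$$
\|\hat D\kappa_L\|\le\Big\|\frac{\lambda\hat I}{1+\sigma\lambda}\Big\|\le\frac2\sigma\int I\,du\le C\,d\sqrt{\alpha/c_0}.\qquad∎
$$

### 5.6. Proof of Theorem 6

The Lévy measure of $X_j$ is the image of the intensity under $(s,y)\mapsto sf_j(y)$, restricted to $(0,\infty)$. This gives the formula for $q_j$, which is nonincreasing. Thus $B=0$.

Under condition 1), $q_j\le N$, so Theorem 1(ii) applies by Remark 1.

Under condition 2), let $h(v)=\alpha_1(\{f_1>v\})-\alpha_0(\{f_0>v\})$. The substitution $v=u/s$ gives
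$$
D(u)=\int_0^\infty h(u/s)\,\frac{s^{-1-\gamma}e^{-s}}{\Gamma(1-\gamma)}\,ds=\frac{u^{-\gamma}}{\Gamma(1-\gamma)}\int_0^\infty h(v)\,v^{\gamma-1}e^{-u/v}\,dv .
$$
The last integral is an absolutely convergent Laplace transform in the variable $1/v$. Such a transform has no more sign changes on $(0,\infty)$ than the function being transformed [15, Chapter 5]. Hence $D$ has at most $N$ sign changes, and Theorem 1(ii) applies. ∎
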